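\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\sphere}{\widehat{\mathbb C}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pold}{\mathbb P_N^{\mathrm{old}}}
\newcommand{\Eold}{\mathbb E_N^{\mathrm{old}}}
\newcommand{\supp}{\operatorname{supp}}

\title[Quenched Growth and the Maximum Principle]{Quenched Growth of Normal Matrices and the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Freeze the $N$ eigenvalues of a normal random matrix and add $M$ new
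eigenvalues in their Coulomb field. Alekseev proved that, for a regular
analytic droplet and $\log N\ll M\ll N$, the new points are asymptotically
distributed according to harmonic measure, conditionally on a typical
frozen spectrum. His proof relies on the Hedenmalm--Wennman asymptotics
of planar orthogonal polynomials and on the Laplacian growth of the
droplet. We give a short proof that needs neither. Its main step bounds
the centered field of the frozen charges from above by $O(\log N)$, with
high probability, by resampling one eigenvalue and applying the maximum
principle. The proof works for every $C^2$ potential with
$\liminf_{|z|\to\infty}Q(z)/\log|z|>1$, provided the droplet is replaced
by the coincidence set.
\end{abstract}

\maketitle

\section{Introduction}

A normal random matrix of size $N$ has eigenvalues that repel like
planar charges in a confining potential $NQ$. For large $N$ they occupy
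a compact set, the droplet. In the \emph{quenched growth} model of
Alekseev \cite{Alekseev}, these eigenvalues $y_1,\ldots,y_N$ are pinned,
and $M$ more charges are sampled in their presence. Each new charge feels
the old ones through the polynomial $q_Y(z)=\prod_i(z-y_i)$.

The main theorem of that paper \cite[Theorem~3.1]{Alekseev} treats the regime
\[
  \log N\ll M\ll N
\]
for a regular analytic droplet. It says that, for most frozen spectra,
the empirical measure of the new charges is close to the exterior
harmonic measure of the droplet with high conditional probability.
We give an elementary proof of this theorem. Our proof assumes only that
$Q$ is $C^2$ and that $\liminf_{|z|\to\infty}Q(z)/\log|z|>1$. In this
generality the limit is harmonic measure for the coincidence set of the
obstacle problem, which under Alekseev's hypotheses is the droplet.

Like \cite{Alekseev}, we write the probability of a deviation as a ratio
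of partition functions and gain a factor $e^{-cM^2}$ from a gap in the
logarithmic energy. The difficulty is to show that the frozen field does
not destroy this gain. In \cite{Alekseev}, both partition functions are
compared with norms of planar orthogonal polynomials. These norms are
evaluated using the asymptotic expansion of Hedenmalm and Wennman
\cite{HW} and the growth law for a smooth family of droplets. A further
argument, based on the determinantal kernel and a larger droplet,
confines the new points.

We compare both partition functions directly with the mean field. Let
$U$ be the logarithmic potential of the equilibrium measure, and put
\[
  u_Y=\log|q_Y|-NU.
\]
Two properties of $u_Y$ suffice. First, its average against harmonic
measure is nonnegative for every $Y$, and this bounds the denominator.
Second, its maximum over the plane is $O(\log N)$ with high probability,
and this bounds the numerator. The second property has a simple cause.
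Each frozen charge is sampled in the field of the others, so next to it
$u_Y$ comes within $O(\log N)$ of its maximum. Away from the charges
$u_Y$ is superharmonic, so the same is true at infinity, where $u_Y=0$.
No orthogonal polynomials, determinantal structure, droplet flow or
boundary regularity enter, and confinement needs no separate argument.

The individual tools have a history. Energy gaps obtained by truncating
the logarithm, and lower bounds obtained by averaging against a product
measure, are standard for Coulomb gases \cite{BZ,Johansson,HM}.
Integrating $\log|q_Y|$ against harmonic measure is the classical way to
bound a monic polynomial from below by the capacity. Our resampling step
is a form of Ameur's identity for weighted Lagrange polynomials
\cite[Lemma~2]{AmeurRepulsion}, \cite[Lemma~2.5]{AmeurLocalization},
which he also combines with the submean inequality. Cohen and Hern\'andez
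\cite{CH} use resampling and a ground-state energy bound to control the
Coulomb potential in $L^1$, in dimensions three and higher. Maximum
principles for Coulomb systems appear in an argument of Lieb (see
\cite{RNS}) and in the work of Thoma \cite{Thoma}.

Nor is the logarithmic size of the field new. On discs in the bulk, and
under stronger hypotheses, the sharp leading order of $\max u_Y$ is known
\cite{Lambert,LLZ,Peilen}. A related concentration estimate for the
potential is proved in \cite{PGPT}. We need only a crude bound, but we
need it in the whole plane, and we prove it from scratch.

Section~\ref{sec:model} describes the model and lists the classical facts
that we use. The theorem is stated in Section~\ref{sec:theorem} and proved
in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} comments on the
hypotheses.

\section{The ensemble and its equilibrium measures}\label{sec:model}

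Throughout, $Q\colon\CC\to\mathbb R$ satisfies
\begin{equation}\label{eq:assumptions}
  Q\in C^2(\CC),\qquad \liminf_{|z|\to\infty}\frac{Q(z)}{\log|z|}>1 .
\end{equation}
We put $dA=\pi^{-1}dx\,dy$, so that a disc $B(z,\rho)$ has measure
$\rho^2$, and $d\lambda_N=e^{-2NQ}dA$. The letter $C$ denotes positive
constants that may change from line to line and never depend on $N$, $M$
or the points.

\subsection{Quenched growth}
Write $V(z_1,\ldots,z_n)=\prod_{a<b}(z_b-z_a)$. The frozen spectrum
$Y=(y_1,\ldots,y_N)$ has the law
\begin{equation}\label{eq:old}
  \Pold(dY)\ \propto\ |V(Y)|^2\prod_{i=1}^N d\lambda_N(y_i),
\end{equation}
with expectation $\Eold$. Given $Y$, the batch $Z=(z_1,\ldots,z_M)$ has
the law
\begin{equation}\label{eq:new}
  \PP(dZ\mid Y)=\frac{1}{\mathcal Z_Y}\,
  |V(Z)|^2\prod_{a=1}^M|q_Y(z_a)|^2\,d\lambda_N(z_a),
  \qquad q_Y(z)=\prod_{i=1}^N(z-y_i),
\end{equation}
where $\mathcal Z_Y$ normalizes the total mass. By \eqref{eq:assumptions},
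both laws are well defined when $N$ is large and $M/N$ is small, which we
always assume. The empirical measure of the batch is
$\widehat\mu_Z=M^{-1}\sum_a\delta_{z_a}$.

\subsection{The mean field}
For a compactly supported probability measure $\nu$, set
\[
  U^\nu(z)=\int\log|z-w|\,d\nu(w),\qquad \mathcal E(\nu)=\int U^\nu\,d\nu .
\]
Under \eqref{eq:assumptions}, the weighted equilibrium measure $\mu$ is a
compactly supported probability measure with bounded density, and
$Q-U^\mu$ attains its minimum over $\CC$ at every point of the droplet
$\supp\mu$; see \cite[Theorem~I.1.3]{ST} and \cite[Sections~2.6 and~4]{HM}.
Adding a constant to $Q$ affects neither \eqref{eq:old} nor
\eqref{eq:new}, so we take this minimum to be zero. Define
\[
  U=U^\mu,\qquad W=Q-U\ge0,\qquad D=\{W=0\}\supset\supp\mu .
\]
The set $D$ is called the \emph{coincidence set}.

The potential $U$ is subharmonic on $\CC$ and harmonic off $D$, and
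$U(z)=\log|z|+o(1)$ at infinity. It is Lipschitz on $\CC$, because $\mu$
has bounded density. By \eqref{eq:assumptions}, $W$ grows at least like a
positive multiple of $\log|z|$. Hence $D$ is compact, and there is an
integer $L_0\ge1$ such that
\begin{equation}\label{eq:tail}
  e^{-L_0W(z)}\le C(1+|z|)^{-5},\qquad z\in\CC .
\end{equation}
We assume $N\ge L_0$ from now on.

\subsection{Harmonic measure}
The set $D$ has positive area, so its logarithmic capacity $r$ is
positive. Among probability measures on $D$, the energy $\mathcal E$ has
a unique maximizer $\omega_D$. This is the harmonic measure of the
unbounded component of $\CC\setminus D$, seen from infinity. Frostman's
theorem gives
\begin{equation}\label{eq:frostman}
  \mathcal E(\omega_D)=\log r,\qquad
  U^{\omega_D}\ge\log r\ \text{ on }\CC,\qquad
  U^{\omega_D}=\log r\ \text{ $dA$-a.e.\ on }D .
\end{equation}
For these facts see \cite[Theorems~3.3.2, 3.3.4, 3.7.6 and~4.3.14]{Ransford}.

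\section{Harmonic measure for a quenched batch}\label{sec:theorem}

We state the limit theorem together with an explicit bound, from which it
follows at once.

\begin{theorem}[Quenched harmonic-measure limit]\label{thm:main}
Let $Q$ satisfy \eqref{eq:assumptions}, and let $D$ be its coincidence
set. For every open weak neighborhood $\mathcal U$ of $\omega_D$ there
are $c,C>0$ such that, for all large $N$ and all $1\le M\le cN$,
\begin{equation}\label{eq:quantitative}
  \Pold\Bigl\{\PP(\widehat\mu_Z\notin\mathcal U\mid Y)>e^{-cM^2}\Bigr\}
  \le CN^6e^{-cM}.
\end{equation}
Consequently, if $M/\log N\to\infty$ and $M/N\to0$, then for every bounded
continuous $f\colon\CC\to\mathbb R$ and all $\eta,\varepsilon>0$,
\begin{equation}\label{eq:limit}
  \Pold\biggl\{\PP\biggl(\Bigl|\frac1M\sum_{a=1}^Mf(z_a)
  -\int f\,d\omega_D\Bigr|>\eta\ \Bigm|\ Y\biggr)>\varepsilon\biggr\}
  \longrightarrow0 .
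\end{equation}
In the same regime, the conditional mean $\mathbb E[\widehat\mu_Z\mid Y]$
tends weakly to $\omega_D$ in $\Pold$-probability, and its average over
$Y$ tends weakly to $\omega_D$.
\end{theorem}

The hypotheses of \cite[Theorem~3.1]{Alekseev} include
\eqref{eq:assumptions} and the equality of the droplet with the
coincidence set. That theorem is therefore a special case of
Theorem~\ref{thm:main}. Its remaining hypotheses are real analyticity,
strict subharmonicity and a smooth Jordan boundary, and we use none of
them.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Introduce the centered frozen field and its maximum,
\[
  u_Y=\log|q_Y|-NU,\qquad m_Y=\sup_{\CC}u_Y .
\]
In this notation, the weight of a new charge is
\begin{equation}\label{eq:weight}
  |q_Y|^2e^{-2NQ}=e^{2u_Y-2NW}.
\end{equation}
The function $u_Y$ is subharmonic off $D$ and superharmonic off $Y$. It
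extends harmonically to $\infty$ with the value $0$. By the maximum
principle, the supremum $m_Y$ is attained on $D$.

We bound $\mathcal Z_Y$ from below in Section~\ref{sec:normalization} and
$m_Y$ from above in Section~\ref{sec:field}. Section~\ref{sec:gap} supplies
the energy gap. The first two steps use the following crude submean
inequality. If $F$ is a polynomial in $k$ complex variables and
$z_1,\ldots,z_k\in D$, then
\begin{equation}\label{eq:submean}
  |F(z_1,\ldots,z_k)|^2\prod_{a=1}^ke^{-2NQ(z_a)}
  \le(CN)^{2k}\int_{\CC^k}|F|^2\,d\lambda_N^{\otimes k},
\end{equation}
with $C$ depending only on $Q$. Indeed, $|F(z_1,\ldots,z_k)|^2$ is at most
the average of $|F|^2$ over $\prod_aB(z_a,1/N)$, and the oscillation of
$NQ$ on each of these discs is bounded.

\subsection{The normalization}\label{sec:normalization}

\begin{lemma}\label{lem:normalization}
For every $Y$, we have $\mathcal Z_Y\ge(CN)^{-2M}\,r^{M(M-1)}$.
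\end{lemma}

\begin{proof}
Apply \eqref{eq:submean} to $F(Z)=V(Z)\prod_aq_Y(z_a)$. Since $Q=U$ on $D$,
\[
  \log|V(Z)|^2+2\sum_{a=1}^Mu_Y(z_a)\le\log\mathcal Z_Y+2M\log(CN),
  \qquad Z\in D^M .
\]
Integrate this against $\omega_D^{\otimes M}$. The first term becomes
$M(M-1)\log r$. The second becomes nonnegative, because Fubini's theorem
and \eqref{eq:frostman} give
\[
  \int u_Y\,d\omega_D=\sum_{i=1}^NU^{\omega_D}(y_i)-N\int U^{\omega_D}\,d\mu
  \ge N\log r-N\log r=0 . \qedhere
\]
\end{proof}

\subsection{The maximum of the frozen field}\label{sec:field}

\begin{proposition}\label{prop:field}
Under \eqref{eq:assumptions}, we have $\Eold\,e^{m_Y/2}\le CN^5$ for all
large $N$.
\end{proposition}

\begin{proof}
Put $q_i(z)=\prod_{j\ne i}(z-y_j)$, and let
\[
  d_i=m_Y+NU(y_i)-\log|q_i(y_i)| .
\]
Thus $d_i$ is the amount by which the centered field of the other charges
at $y_i$ falls short of $m_Y$. We show that all $d_i$ are typically at
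most $C\log N$, and then that they control $m_Y$.

\smallskip
\emph{Step 1: resampling one charge.}
By \eqref{eq:old}, the conditional density of $y_i$ given the other
charges is
\[
  \rho_i=\frac{|q_i|^2e^{-2NQ}}{\|q_i\|^2}
\]
with respect to $dA$, where the norm is that of $L^2(\lambda_N)$. Choose
$z_*\in D$ with $u_Y(z_*)=m_Y$. Then \eqref{eq:submean} with $k=1$ gives
\[
  e^{2m_Y}=|z_*-y_i|^2\,|q_i(z_*)|^2e^{-2NQ(z_*)}
  \le CN^2(1+|y_i|)^2\,\|q_i\|^2 .
\]
Multiplying by $e^{2NU(y_i)}/|q_i(y_i)|^2$, we obtain
\[
  e^{2d_i}\le CN^2\,\frac{(1+|y_i|)^2e^{-2NW(y_i)}}{\rho_i(y_i)} .
\]
When we integrate over $y_i$ with the other charges fixed, the density
$\rho_i$ cancels. By \eqref{eq:tail},
\begin{equation}\label{eq:deficit}
  \Eold\,e^{2d_i}\le CN^2\int_{\CC}(1+|z|)^2e^{-2NW(z)}\,dA(z)\le CN^2 .
\end{equation}

\smallskip
\emph{Step 2: the maximum principle.}
The function $v=m_Y-u_Y$ is nonnegative and subharmonic off $Y$. Let
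$\bar v(z)$ be its average over $B(z,1/N)$. Then $\bar v$ is continuous on
$\CC$ and subharmonic outside the closed discs of radius $1/N$ about the
points $y_i$. It extends harmonically to $\infty$ with the value $m_Y$. By
the maximum principle, there are an index $i$ and a point $z_0$ with
$|z_0-y_i|\le1/N$ and $\bar v(z_0)\ge m_Y$.

The disc $B=B(y_i,2/N)$ contains $B(z_0,1/N)$ and has four times its area.
Since $v\ge0$,
\[
  m_Y\le4\,\operatorname{avg}_Bv
  =4\,\operatorname{avg}_B\bigl(m_Y+NU(z)-\log|q_i(z)|-\log|z-y_i|\bigr).
\]
On $B$ we have $NU\le NU(y_i)+C$, because $U$ is Lipschitz. The average
of $\log|q_i|$ is at least $\log|q_i(y_i)|$, by subharmonicity. The average
of $\log|z-y_i|$ equals $\log(2/N)-\frac12$. Hence
\begin{equation}\label{eq:harnack}
  m_Y\le4\,(d_i+\log N+C)\qquad\text{for some }i .
\end{equation}
It follows that $e^{m_Y/2}\le CN^2\sum_{i=1}^Ne^{2d_i}$. Taking
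expectations and using \eqref{eq:deficit} finishes the proof.
\end{proof}

\subsection{The energy gap}\label{sec:gap}

We include $W$ in the truncated interaction. The resulting estimate holds
for all configurations in the plane, including those far from $D$.

\begin{lemma}\label{lem:gap}
For every open weak neighborhood $\mathcal U$ of $\omega_D$ there is an
integer $L\ge L_0$ such that, for all $M\ge1$ and all $Z\in\CC^M$ with
$\widehat\mu_Z\notin\mathcal U$,
\begin{equation}\label{eq:gap}
  \log|V(Z)|^2\le M^2\Bigl(\log r-\frac1L\Bigr)+LM+2LM\sum_{a=1}^MW(z_a).
\end{equation}
\end{lemma}

\begin{proof}
For integers $L\ge L_0$, set
\[
  k_L(z,w)=\max\bigl\{-L,\ \log|z-w|-LW(z)-LW(w)\bigr\},
  \qquad \mathcal E_L(\nu)=\iint k_L\,d\nu\,d\nu .
\]
By \eqref{eq:tail} and the inequality $|z-w|\le(1+|z|)(1+|w|)$, we have
$k_L=-L$ outside a compact subset of $\CC^2$. So $k_L$ extends
continuously to $\sphere\times\sphere$, where $\sphere$ is the Riemann
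sphere. Thus $\mathcal E_L$ is continuous on the compact space
$\mathcal P(\sphere)$ of probability measures.

As $L$ increases, $k_L$ decreases to $\log|z-w|$ on $D\times D$ and to
$-\infty$ elsewhere. Therefore $\mathcal E_L(\nu)$ decreases to
$\mathcal E(\nu)$ if $\nu(D)=1$, and to $-\infty$ otherwise. For
$\nu\ne\omega_D$ this limit is less than $\log r$. Hence the open sets
$\{\mathcal E_L<\log r-1/L\}$, which increase with $L$, cover
$\mathcal P(\sphere)\setminus\{\omega_D\}$.

The weak topology of $\mathcal P(\CC)$ is the one induced from
$\mathcal P(\sphere)$. So the closure of
$\mathcal P(\CC)\setminus\mathcal U$ in $\mathcal P(\sphere)$ is a compact
set that omits $\omega_D$, and it lies in one of these open sets. Fix the
corresponding $L$. If $\widehat\mu_Z\notin\mathcal U$, then, as
$k_L(z,z)=-L$,
\[
  \log|V(Z)|^2-2L(M-1)\sum_aW(z_a)
  \le\sum_{a\ne b}k_L(z_a,z_b)
  =M^2\mathcal E_L(\widehat\mu_Z)+LM
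  \le M^2\Bigl(\log r-\frac1L\Bigr)+LM .
\]
Since $W\ge0$, this implies \eqref{eq:gap}.
\end{proof}

\subsection{Completing the proof}\label{sec:combine}

Fix $\mathcal U$, take $L$ from Lemma~\ref{lem:gap}, and suppose that
$2LM\le N$. Constants may now depend on $L$. By \eqref{eq:weight} and
\eqref{eq:gap}, every $Z$ with $\widehat\mu_Z\notin\mathcal U$ satisfies
\[
  |V(Z)|^2\prod_a|q_Y(z_a)|^2e^{-2NQ(z_a)}
  \le r^{M^2}\,e^{-M^2/L+LM+2Mm_Y}\prod_ae^{-NW(z_a)} .
\]
Integrate over these $Z$, using $\int e^{-NW}dA\le C$ from
\eqref{eq:tail}. Dividing by $\mathcal Z_Y$ and applying
Lemma~\ref{lem:normalization}, we find that, for every $Y$,
\begin{equation}\label{eq:final}
  \PP(\widehat\mu_Z\notin\mathcal U\mid Y)
  \le\exp\Bigl\{-\frac{M^2}{L}+2M\,(m_Y+\log N+C)\Bigr\}.
\end{equation}
The right side is at most $e^{-M^2/(2L)}$ unless $m_Y>M/(4L)-\log N-C$.
By Markov's inequality and Proposition~\ref{prop:field}, this exceptional
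event has probability at most $CN^{11/2}e^{-M/(8L)}$. This proves
\eqref{eq:quantitative} with $c=1/(8L)$.

Now let $M/\log N\to\infty$ and $M/N\to0$. Then $e^{-cM^2}$ and
$N^6e^{-cM}$ both tend to zero. Taking
$\mathcal U=\{\nu:|\int f\,d\nu-\int f\,d\omega_D|<\eta\}$ gives
\eqref{eq:limit}. For this choice of $\mathcal U$ we also have
\[
  \Bigl|\mathbb E\Bigl[\int f\,d\widehat\mu_Z\Bigm|Y\Bigr]-\int f\,d\omega_D\Bigr|
  \le\eta+2\|f\|_\infty\,\PP(\widehat\mu_Z\notin\mathcal U\mid Y).
\]
The last term is bounded and tends to zero in $\Pold$-probability, hence
also in mean. Since $\eta$ is arbitrary, both assertions about the
conditional mean follow. \qed

\begin{remark}[Other temperatures]
Fix $\beta>0$, and raise the densities in \eqref{eq:old} and
\eqref{eq:new}, taken with respect to area, to the power $\beta/2$ before
normalizing. The proof then changes only in its exponents. Since
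$|F|^\beta$ is subharmonic in each variable, \eqref{eq:submean} holds with
$|F|^\beta$ and the weight $e^{-\beta NQ}$. This gives
$\mathcal Z_Y\ge(CN)^{-2M}r^{\beta M(M-1)/2}$ and
$\Eold e^{\beta d_i}\le CN^2$. The inequalities \eqref{eq:harnack} and
\eqref{eq:gap} do not involve $\beta$. Therefore
$\Eold e^{\beta m_Y/4}\le CN^{\beta+3}$, and the exponent in
\eqref{eq:final} becomes $-\beta M^2/(2L)+M(\beta m_Y+2\log N+C)$. So
Theorem~\ref{thm:main} holds with $N^{\beta+4}$ in place of $N^6$ and with
constants that depend on $\beta$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The bound \eqref{eq:final} is valid for every frozen configuration. It
gives the harmonic-measure limit whenever $M/N\to0$ and
$m_Y+\log N=o(M)$. The law of the old spectrum is used only in
\eqref{eq:deficit}, and only through the conditional density of a single
eigenvalue.

Each restriction on the batch size has one role. The condition $M\ll N$
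lets the weight $e^{-2NW}$ absorb the last term of \eqref{eq:gap}. The
condition $M\gg\log N$ absorbs the powers of $N$ lost in
Lemma~\ref{lem:normalization} and Proposition~\ref{prop:field}. Our
argument does not decide whether the latter condition can be weakened to
$M\to\infty$.

\end{document}
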